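# Asymptotic Sum Rate Optimality of Statistical Precoding and Base Station Selection for a Rayleigh Fading Uplink with Large Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an uplink heterogeneous network, the linear precoders and the base station (BS) associations can be optimized for every fading state, or chosen once from the path gains. We determine when the second option is asymptotically as good as the first for the sum rate. We assume independent Rayleigh fading, per-state power constraints, and BSs that know their channels and treat interference as noise. Let each user have at most $T$ antennas and each BS at least $R$, and let $M$ bound the numbers of users, BSs and antennas per BS. When $\kappa=T\log M/R$ is small, the global optimum with instantaneous channel knowledge exceeds the statistical optimum by a factor $1+O(\kappa^{1/12})$. The bound is uniform over all path gains and power budgets, and it holds even against diagonal precoders with one association bias per BS. The threshold is exact: for $R\to\infty$ and $M\ge R^3$, the worst-case factor tends to one if and only if $\kappa\to0$. BS selection is essential, since with a prescribed association the factor can be at least $2-o(1)$ while $\kappa\to0$.

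## I. Introduction

Consider an uplink in which many multi-antenna users share one band and each of them may be served by any base station (BS). Hong and Luo [1] showed that choosing the linear precoders and the serving BSs together is NP-hard, and designed a pricing game whose equilibria are stationary solutions. Like the WMMSE method [2], their algorithm starts from the instantaneous channel state information (CSI) of the links. This information is expensive to collect, and it changes much faster than users can be handed over. They therefore asked how far inexact CSI, or long-term statistics alone, can take its place. We study this question for the sum rate, under the fading model of their simulations.

It is commonly expected that statistics suffice when the BSs have many antennas. For given powers, the output SINR of a linear receiver approaches a deterministic limit [3], [4]. The gain from scheduling the best of several independent links also shrinks [5]. References [6], [7] use such limits to optimize scheduling and association for prescribed transmission schemes. Association by per-BS weights goes back to [8], [9], and [10] reports that simple biasing performs well in simulations. These works do not bound the global optimum of the problem in [1], in which all powers, beams and associations are chosen after the channels have been drawn.

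Such a choice can make the channels look very atypical. Precoders can align interference, subject to the dimension counts of [11], [12]. A scheduler can select users whose interference happens to be aligned already [13], [14]. These effects have mostly been quantified in the limit of high SNR or of many users, with the arrays fixed. A comparison that holds for every network must control them at all SNRs and loads, and for arbitrarily unequal path gains.

Let $T$, $R$, $M$ and $\kappa=T\log M/R$ be as in the abstract. Under assumptions A-1) and A-2) of Section II, we prove three results.

1. For small $\kappa$, instantaneous CSI improves the optimal sum rate by a factor of at most $1+O(\kappa^{1/12})$, with an absolute implied constant. Both optima are given to this accuracy by a scalar program that contains only the path gains, budgets and antenna numbers. Diagonal precoders and a biased strongest-gain association come this close to the global optimum.

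2. The condition $\kappa\to0$ is also necessary in the worst case, provided that $R\to\infty$ and $M\ge R^3$. The critical array size is therefore the *product* $T\log M$.

3. The first result fails when the association is prescribed. In that case CSI can raise the sum rate by a factor $2-o(1)$ although $\kappa\to0$.

Channel hardening alone thus does not explain the first result. The proof also uses an observation made in [1]: a user that interferes strongly at a BS could be served by that BS. We turn this observation into a bound on the number of design choices that matter, in terms of the optimal sum rate itself. Our constants are not optimized, so the result should be read as a scaling law.

Section II gives the model and the main results. Section III constructs the statistical policies, and Section IV bounds all channel dependent policies. Section V presents networks in which CSI does matter, and Section VI concludes. The probabilistic estimates are proved in the appendices.

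*Notations:* Logarithms are natural, $[x]^+=\max(x,0)$, and $\log^+x=[\log x]^+$. Scalar functions act on Hermitian matrices through their eigenvalues. We write $|\mathbf X|$, $\|\mathbf X\|$ and $\|\mathbf X\|_F$ for the determinant, the spectral norm and the Frobenius norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## II. System Model, Problem Formulation and Main Results

There are $N$ users and $Q$ BSs. User $n$ has $T_n$ antennas and BS $q$ has $R_q$ antennas. The noise has unit variance, which is only a normalization of the gains. User $n$ transmits with covariance $\mathbf S_n\succeq0$ and is served by BS $a_n$. We assume the following.

**A-1)** The channel from user $n$ to BS $q$ is $\mathbf H_{q,n}=\sqrt{g_{q,n}}\,\mathbf W_{q,n}$. The path gains $g_{q,n}\ge0$ are arbitrary, and all entries of all $\mathbf W_{q,n}$ are independent $\mathcal{CN}(0,1)$ variables.

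**A-2)** The constraint $\operatorname{Tr}\mathbf S_n\le\bar p_n$ holds in every fading state, and there is no precoding across states. Each BS knows its incoming channels and decodes each of its users with all other users treated as noise.

With $q=a_n$, the rate of user $n$ is then
$$
r_n(\mathbf S,\mathbf a;\mathbf H)=\log\big|\mathbf I+\mathbf H_{q,n}\mathbf S_n\mathbf H_{q,n}^H\mathbf C_n^{-1}\big|,\qquad 
\mathbf C_n=\mathbf I+\sum_{n'\ne n}\mathbf H_{q,n'}\mathbf S_{n'}\mathbf H_{q,n'}^H .
$$
A *statistical policy* is a feasible pair $(\mathbf S,\mathbf a)$ that is held fixed over the fading. Its average rates are $\bar r_n(\mathbf S,\mathbf a)=\mathbb E\,r_n(\mathbf S,\mathbf a;\mathbf H)$. We compare
$$
U_{\rm csi}=\mathbb E\max_{\mathbf S,\mathbf a}\sum_n r_n(\mathbf S,\mathbf a;\mathbf H)
\qquad\text{and}\qquad
U_{\rm stat}=\max_{\mathbf S,\mathbf a}\sum_n\bar r_n(\mathbf S,\mathbf a).
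$$
The first maximization is problem (SYS) of [1] with unit weights. The best sum rate under noisy, quantized or delayed CSI lies between these two values.

To describe their common approximation, give user $n$ a set of $T_n$ *streams* $i$ with powers $p_i\ge0$, and give BS $q$ a *bias* $m_q\ge0$. We identify a user with its set of streams. Let $\phi(x)=x/(1+x)$. For a stream $i\in n$ and a set $\mathcal I$ of streams, define
$$
x_{q,i}=g_{q,n}\,p_i\,m_q,\qquad 
\rho_i=\log\big(1+\max_q x_{q,i}\big),\qquad 
\ell_q(\mathcal I)=m_q+\sum_{i\in\mathcal I}\phi(x_{q,i}).
$$
We call $\ell_q(\mathcal I)$ the *load* of $\mathcal I$ at BS $q$, and write $\ell_q$ for the load of all streams. The scalar problem is
$$
V=\max_{\mathbf p,\mathbf m\ge0}\ \sum_i\rho_i
\quad\text{s.t.}\quad \ell_q\le R_q\ \ \forall q,\qquad \sum_{i\in n}p_i\le\bar p_n\ \ \forall n. \tag{SCL}
$$
Its load constraint is the effective interference condition of Tse and Hanly [3].

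A *bias policy* is a statistical policy in which every $\mathbf S_n$ is diagonal and $a_n\in\arg\max_q g_{q,n}m_q$ for some vector $\mathbf m>0$. Put
$$
T=\max_nT_n,\quad R=\min_qR_q,\quad M=\max\{N,Q,\max_qR_q,3\},\quad \kappa=\frac{T\log M}{R}.
$$

**Theorem 1.** *There are absolute constants $\kappa_0,C>0$ such that the following holds for every network that satisfies A-1), A-2) and $\kappa\le\kappa_0$.*

*(a) With probability at least $1-M^{-14}$, for every feasible $(\mathbf S,\mathbf a)$ there is a bias policy $(\mathbf S',\mathbf a')$ with*
$$
\sum_n\big[r_n(\mathbf S,\mathbf a;\mathbf H)-\bar r_n(\mathbf S',\mathbf a')\big]^+\le C\kappa^{1/12}V .
$$

*(b) We have*
$$
(1-C\kappa^{1/12})V\le U_{\rm stat}\le U_{\rm csi}\le(1+C\kappa^{1/12})V,
$$
*and a single bias policy achieves the lower bound.*

Part (a) also controls the individual average rates.

**Corollary 1.** *Under the assumptions of Theorem 1, let $(y_n)$ be the average rates of any channel dependent policy. Some time sharing of bias policies, independent of the fading, has average rates $(y_n')$ with $\sum_n[y_n-y_n']^+\le C\kappa^{1/12}V$.*

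In particular, a sum of nondecreasing 1-Lipschitz utilities of the average rates loses at most this additive amount.

Let $\Gamma(T,R,M)$ be the supremum of $U_{\rm csi}/U_{\rm stat}$ over networks that satisfy A-1) and A-2) and have $N,Q\le M$, $T_n\le T$, $R_q=R$ and $U_{\rm stat}>0$.

**Theorem 2.** *For all sufficiently large $R$, all $M\ge R^3$ and all $T\ge1$,*
$$
\Gamma(T,R,M)\ge1+\frac1{240}\min\Big\{\frac{T\log M}{R},1\Big\}.
$$
*Hence, along any sequence with $R\to\infty$ and $M\ge R^3$, we have $\Gamma\to1$ if and only if $T\log M/R\to0$.*

**Theorem 3.** *For all sufficiently large $R$, there are a network satisfying A-1) and A-2) with $T=2$ and $M=R^3$, and an association $\mathbf a$, with the following property. If both optimizations are restricted to $\mathbf a$, the ratio of their values is at least $2(R-1)/(R+1)$.*

## III. Construction of the Bias Policies

In Sections III and IV and in the appendices, $\kappa_0$ is sufficiently small and
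$$
\epsilon=1/\lfloor\kappa^{-1/12}\rfloor,\qquad L=12/\epsilon,\qquad \tau=M^{-6L}.
$$
Then $\kappa^{1/12}\le\epsilon\le2\kappa^{1/12}$, there are at most $M^2$ streams, and
$$
M\ge R_q\ge\epsilon^{-12}\,T\log M\qquad\forall q. \tag{1}
$$

We need a finite-dimensional form of the fixed point equation of [3]. Its proof is in Appendix A.

**Lemma 1.** *Let $\mathbf z,\mathbf z_1,\dots,\mathbf z_k$ be independent $\mathcal{CN}(0,\mathbf I_D)$ vectors, and let $b>0$ and $x_i\ge0$. Put*
$$
\mathbf B=b\mathbf I+\sum_ix_i\mathbf z_i\mathbf z_i^H,\quad \zeta=\mathbf z^H\mathbf B^{-1}\mathbf z,\quad \bar\zeta=\mathbb E\zeta,\quad F(t)=bt+\sum_i\phi(x_it).
$$
*Deleting one rank-one term from $\mathbf B$ raises $\operatorname{Tr}\mathbf B^{-1}$ by at most $1/b$. Moreover $\operatorname{Var}\zeta\le2D/b^2$, and for $0<u<\bar\zeta$,*
$$
\Big(1-\frac{2D}{b^2u^2}\Big)F(\bar\zeta-u)\le D\le F(\bar\zeta+1/b).
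$$

The next result realizes the rates $\rho_i$, even when the BSs are slightly overloaded.

**Proposition 1.** *Suppose that $\mathbf p$ meets the power constraints, $\mathbf m>0$, and $\ell_q\le(1+20\epsilon)R_q$ for all $q$. Then $\sum_i\rho_i\le(1+C\epsilon)V\le2V$, and some bias policy satisfies*
$$
\sum_n\Big[\sum_{i\in n}\rho_i-\bar r_n\Big]^+\le C\epsilon V .
$$

*Proof.* Keep each stream independently with probability $1-24\epsilon$, switch off the others, and replace $\mathbf m$ by $\mathbf m'=(1-24\epsilon)\mathbf m$. Primes denote the resulting quantities.

The load $\ell_q'$ has mean at most $(1-4\epsilon)R_q$. By Chernoff's bound and (1), it exceeds $(1-\epsilon)R_q$ with probability at most $e^{-c\epsilon^2R_q}\le M^{-2}$. By Markov's inequality, with probability at least $1/2$ the dropped streams carry at most a fraction $48\epsilon$ of $\sum_i\rho_i$. Fix an outcome with this property and with $\ell'_q\le(1-\epsilon)R_q$ for all $q$. It is feasible for (SCL), and $\rho_i'\ge(1-24\epsilon)\rho_i$ for every kept stream. This proves the first claim.

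Now send each kept stream from its own antenna, and associate the users according to $\mathbf m'$. By the chain rule, a user's rate is at least the sum of the rates that its streams obtain when all other streams are treated as noise.

Let stream $j$ be served by BS $q$. Multiply the received covariance by $m_q'$ and add $(\epsilon R_q/2)\mathbf I$ to the noise. This shows that the SINR of stream $j$ is at least $x'_{q,j}\zeta$, where $\zeta$ is as in Lemma 1 with
$$
D=R_q,\qquad b=m_q'+\epsilon R_q/2,\qquad F(1)\le(1-\epsilon/2)R_q .
$$
The function $F$ is increasing and concave, and $F(0)=0$. Lemma 1 therefore gives $\bar\zeta+1/b\ge1+\epsilon/2$, and hence $\bar\zeta\ge1+\epsilon/4$. By Chebyshev's inequality,
$$
\Pr(\zeta<1)\le128/(\epsilon^4R_q)\le\epsilon .
$$
Thus stream $j$ has average rate at least $(1-\epsilon)\rho_j'$, which proves the second claim. ∎

## IV. An Upper Bound for Channel Dependent Policies

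### A. Two Uniform Estimates

Write $\mathbf S_n=\sum_{i\in n}p_i\mathbf v_i\mathbf v_i^H$ with orthonormal directions $\mathbf v_i$, and put $\mathbf z_{q,i}=\mathbf W_{q,n}\mathbf v_i$. The directions may depend on the channels, so the vectors $\mathbf z_{q,i}$ need not be Gaussian or independent.

For $\mathbf A\succeq0$ and $\mathbf B\succ0$, let $f(\mathbf A,\mathbf B)=\log|\mathbf A+\mathbf B|-\log|\mathbf B|$. This function is nondecreasing in $\mathbf A$, nonincreasing in $\mathbf B$, and at most $\operatorname{Tr}(\mathbf B^{-1}\mathbf A)$. For $t\ge1$, it also satisfies
$$
\begin{aligned}
f(\mathbf A_1+\mathbf A_2,\mathbf B)&=f(\mathbf A_1,\mathbf B)+f(\mathbf A_2,\mathbf B+\mathbf A_1)\le f(\mathbf A_1,\mathbf B)+f(\mathbf A_2,\mathbf B),\\
f(t\mathbf A,\mathbf B)&=f(\mathbf A,\mathbf B/t)\le t f(\mathbf A,\mathbf B).
\end{aligned}\tag{2}
$$

A *configuration* consists of:

- a collection of streams with arbitrary powers, and with directions that are orthonormal within each user;
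- biases $\mathbf m>0$;
- a partition of the streams into a set $\mathcal I$ of interferers and sets $\mathcal J_q$ of streams served by BS $q$, such that no user has streams in both $\mathcal I$ and $\bigcup_q\mathcal J_q$.

For a configuration, put
$$
\mathbf A_q=\sum_{j\in\mathcal J_q}x_{q,j}\mathbf z_{q,j}\mathbf z_{q,j}^H,\qquad 
\mathbf B_q=m_q\mathbf I+\sum_{i\in\mathcal I}x_{q,i}\mathbf z_{q,i}\mathbf z_{q,i}^H .
$$

For a fixed unit vector $\mathbf v$, the variable $\|\mathbf W_{q,n}\mathbf v\|^2$ differs from $R_q$ by more than $\epsilon R_q/2$ with probability at most $2e^{-c\epsilon^2R_q}$. A $1/4$-net of the unit sphere has at most $9^{2T}$ points. By (1), outside an event of probability $M^{-15}$ we therefore have
$$
\|\mathbf W_{q,n}\|^2\le(1+\epsilon)R_q\qquad\forall q,n. \tag{3}
$$

The first estimate concerns almost exact alignment, which can be very valuable at high SNR. It shows that the total value of such alignment is small relative to $V$. The proof is in Appendix B.

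**Lemma 2.** *Outside an event of probability at most $M^{-15}$, (3) implies the following. For every configuration that meets the power constraints and has $\ell_q(\mathcal I)\ge(1+16\epsilon)R_q$ for all $q$,*
$$
\sum_q\ \sum_{t:\ \lambda_t(\mathbf B_q)<M^{-5L}}\log\frac1{\lambda_t(\mathbf B_q)}\le\epsilon^2V,
$$
*where $\lambda_t$ denotes the $t$-th smallest eigenvalue.*

The second estimate covers every other way of exploiting the channels, at a small cost per stream. It does not require the power constraints. The proof is in Appendix C.

**Lemma 3.** *Outside an event of probability at most $M^{-15}$, (3) implies the following. For every $k$, and every configuration with $k$ streams and $\ell_q(\mathcal I)\ge(1+12\epsilon)R_q$ for all $q$,*
$$
\sum_qf(\mathbf A_q,\mathbf B_q+\tau\mathbf I)\le(1+C\epsilon)\sum_q\sum_{j\in\mathcal J_q}\log(1+x_{q,j})+C\epsilon^3k .
$$

Let $\mathcal E$ be an event of probability at least $1-M^{-14}$ on which (3) and both conclusions hold.

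### B. Reducing the Number of Streams

The error in Lemma 3 is too large when there are many weak streams. We remove most of them by sampling, in the manner of Maurey's empirical method [15]. The sampling step uses the convexity of a rate in its interference, which also underlies the pricing game of [1].

**Proposition 2.** *Let $\mathbf H\in\mathcal E$, let $(\mathbf S,\mathbf a)$ be feasible, and let $\mathcal J$ and $\mathcal I$ be disjoint sets of users. Suppose that $\mathbf m>0$ satisfies*
$$
(1+16\epsilon)R_q\le\ell_q(\mathcal I)\le\ell_q\le(1+20\epsilon)R_q\qquad\forall q .
$$
*Then $\sum_{n\in\mathcal J}r_n\le(1+C\epsilon)\sum_{n\in\mathcal J}\sum_{j\in n}\rho_j+C\epsilon^2V$.*

*Proof.* Let $\mathcal J_q$ consist of the streams of the users $n\in\mathcal J$ with $a_n=q$. Removing interference can only increase a rate. The chain rule in (2) therefore gives $\sum_{n\in\mathcal J}r_n\le\sum_qf(\mathbf A_q,\mathbf B_q)$.

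**Step 1)** We first add a little noise. With $\psi(\lambda)=\log(1+\tau/\lambda)$,
$$
f(\mathbf A_q,\mathbf B_q)-f(\mathbf A_q,\mathbf B_q+\tau\mathbf I)=\sum_t\big[\psi(\lambda_t(\mathbf B_q))-\psi(\lambda_t(\mathbf A_q+\mathbf B_q))\big].
$$
For $\lambda\ge M^{-5L}$ we have $|d\psi/d\log\lambda|\le M^{-L}\le\epsilon$. Since $\lambda_t(\mathbf A_q+\mathbf B_q)\ge\lambda_t(\mathbf B_q)$, the terms with $\lambda_t(\mathbf B_q)\ge M^{-5L}$ sum to at most $\epsilon f(\mathbf A_q,\mathbf B_q)$. Each remaining term is at most $\log(1/\lambda_t(\mathbf B_q))$. Lemma 2 now gives
$$
(1-\epsilon)\sum_{n\in\mathcal J}r_n\le\Phi+\epsilon^2V,\qquad\text{where }\ \Phi=\sum_qf(\mathbf A_q,\mathbf B_q+\tau\mathbf I). \tag{4}
$$

**Step 2)** Order each $\mathcal J_q$. For $j\in\mathcal J_q$, let $s_j=\log(1+\gamma_j)$, where
$$
\gamma_j=x_{q,j}\,\mathbf z_{q,j}^H\Big(\mathbf B_q+\tau\mathbf I+\sum_{j'\in\mathcal J_q,\ j'>j}x_{q,j'}\mathbf z_{q,j'}\mathbf z_{q,j'}^H\Big)^{-1}\mathbf z_{q,j}.
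$$
Then $\Phi=\sum_js_j$. Put $s_i=0$ for the interferers.

With $\mathbf H$ and $\mathbf m$ fixed, keep each stream $i$ independently with probability
$$
\pi_i=\min\{1,(s_i+\rho_i)/\epsilon\},
$$
and divide its power by $\pi_i$ if it is kept. A stream with $\pi_i=0$ has $x_{q,i}=0$ for all $q$ and can be ignored. Primes denote quantities of the sampled configuration. By Proposition 1, the number $k$ of kept streams satisfies
$$
\mathbb Ek\le(\Phi+2V)/\epsilon . \tag{5}
$$
If $\pi_i<1$, then $s_i,\rho_i\le\epsilon\pi_i$. Consequently $\gamma_i\le2\epsilon\pi_i$ if stream $i$ is served, and in all cases
$$
x_{q,i}\le(1+\epsilon)\rho_i\le2\epsilon\pi_i\qquad\text{for every }q. \tag{6}
$$
BS selection is used here. The single number $\rho_i$ bounds the influence of stream $i$ at every BS, while the sum of these numbers is at most $2V$.

**Step 3)** The map
$$
\mathbf C\mapsto\frac1{\mathbf z^H\mathbf C^{-1}\mathbf z}=\min_{\mathbf u^H\mathbf z=1}\mathbf u^H\mathbf C\mathbf u
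$$
is concave, so $\log(1+x\,\mathbf z^H\mathbf C^{-1}\mathbf z)$ is convex in $\mathbf C$. Given that $j$ is kept, its sampled interference matrix has the original matrix as its mean. Jensen's inequality and $\log(1+t)\ge t/(1+t)$ give
$$
\mathbb E\Phi'\ge\sum_j\pi_j\log(1+\gamma_j/\pi_j)\ge\frac{\Phi}{1+2\epsilon}. \tag{7}
$$
In the other direction, (6) gives
$$
\mathbb E\sum_q\sum_{j\in\mathcal J'_q}\log(1+x'_{q,j})\le(1+\epsilon)\sum_q\sum_{j\in\mathcal J_q}\rho_j . \tag{8}
$$

**Step 4)** By (6) and concavity,
$$
\frac{\phi(x_{q,i})}{1+2\epsilon}\le\pi_i\,\phi(x_{q,i}/\pi_i)\le\phi(x_{q,i}).
$$
Hence the sampled interferers have a mean load between $(1+13\epsilon)R_q$ and $2R_q$. By Chernoff's bound and (1), the hypothesis of Lemma 3 fails with probability at most $Me^{-c\epsilon^2R}\le M^{-2}$. This failure is independent of the sampling of the served streams.

When the hypothesis fails, we use (2) and (3) instead. They bound the contribution of each kept served stream by
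$$
\log(1+x'_{q,j})+\log(2M/\tau)\le\log(1+x'_{q,j})+7L\log M .
$$
Since $7LM^{-2}\log M\le\epsilon^3$, the bound of Lemma 3 holds in expectation after increasing $C$. Combining it with (5), (7) and (8) gives
$$
\frac{\Phi}{1+2\epsilon}\le(1+C\epsilon)\sum_q\sum_{j\in\mathcal J_q}\rho_j+C\epsilon^2(\Phi+2V).
$$
Solving for $\Phi$ and substituting in (4) completes the proof. ∎

### C. Proofs of Theorem 1 and Corollary 1

Let $\mathbf H\in\mathcal E$, and let $(\mathbf S,\mathbf a)$ be feasible with stream powers $\mathbf p$. The load $\ell_q$ increases continuously from $0$ to $\infty$ with $m_q$. Choose $m_q>0$ so that $\ell_q=(1+20\epsilon)R_q$.

Divide the users independently and uniformly into $1/\epsilon$ classes. Each user contributes at most $T$ to $\ell_q$, and each class contributes at most $2\epsilon R_q$ in expectation. By Chernoff's bound, a given class contributes more than $4\epsilon R_q$ with probability at most $e^{-c\epsilon R_q/T}\le M^{-3}$. There is therefore a partition for which the complement of every class has load at least $(1+16\epsilon)R_q$ at every BS.

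For each class, apply Proposition 2 with $\mathcal I$ its complement and $\mathcal J$ the set of its users that have $r_n>\sum_{i\in n}\rho_i$. Adding the $1/\epsilon$ inequalities and using $\sum_i\rho_i\le2V$, we obtain
$$
\sum_n\Big[r_n-\sum_{i\in n}\rho_i\Big]^+\le C\epsilon V .
$$
Together with Proposition 1, this proves part (a). It also shows that $\sum_nr_n\le(1+C\epsilon)V$ on $\mathcal E$.

It remains to bound the contribution of the complement of $\mathcal E$. A single stream with all $m_q=1$ is feasible for (SCL), so $\log(1+\bar p_n\max_qg_{q,n})\le V$ for every $n$. Let $Y=1+\sum_{q,n}\|\mathbf W_{q,n}\|_F^2$. Then $r_n\le TYV$ in every state, and $(\mathbb EY^2)^{1/2}\le3M^4$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\Big[\mathbf 1_{\mathcal E^c}\max_{\mathbf S,\mathbf a}\sum_nr_n\Big]\le M^2V\cdot3M^4\cdot M^{-7}\le\epsilon V . \tag{9}
$$
This proves the upper bound in (b). For the lower bound, take an optimal solution of (SCL), raise each $m_q$ until $\ell_q=R_q$, and apply Proposition 1.

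Finally, let $\mathcal C$ be the convex hull of the average rate vectors of the bias policies. This set is compact. The function
$$
\delta(\mathbf y)=\min_{\mathbf y'\in\mathcal C}\sum_n[y_n-y'_n]^+
$$
is convex, and is at most $\sum_ny_n$ for $\mathbf y\ge0$. For the rate vector $\mathbf r$ of any channel dependent policy, part (a) and (9) give $\delta(\mathbb E\mathbf r)\le\mathbb E\delta(\mathbf r)\le C\epsilon V$. This is Corollary 1. ∎

## V. Networks in Which Instantaneous CSI Matters

The following comparison is used here and in Appendix D.

**Lemma 4.** *Let $\mathbf y_t$ be independent $\mathcal{CN}(0,\mathbf I_d)$ vectors. Let $b\ge0$, $\mu>0$ and $0\le\mu_t\le\mu$, and let $\nu\ge d$ be an integer with $b+\sum_t\mu_t\ge\mu\nu$. If $G\ge0$ is convex and nonincreasing on the positive definite matrices, then*
$$
\mathbb E\,G\Big(b\mathbf I+\sum_t\mu_t\mathbf y_t\mathbf y_t^H\Big)\le\mathbb E\,G\Big(\mu\sum_{t\le\nu}\mathbf y_t\mathbf y_t^H\Big).
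$$

*Proof.* By Jensen's inequality, we may replace $b\mathbf I$ by further independent rank-one terms whose weights are at most $\mu$ and sum to $b$. By monotonicity, we may then lower the weights until they sum to $\mu\nu$. The weight vector is now a convex combination of vectors with $\nu$ entries equal to $\mu$ and all others zero. Convexity and symmetry give the claim. ∎

Both main examples use the same network. Its users and BSs are indexed by $0,1,\dots,K$, where $K=M-1$, and all power budgets equal one. The nonzero gains are
$$
g_{0,0}=g_0,\qquad g_{0,n}=g_1,\qquad g_{n,n}=g_2\qquad(1\le n\le K).
$$

With CSI, let user $0$ split its power equally over $d$ antennas, and let $\mathbf Z$ consist of the corresponding columns of $\mathbf W_{0,0}$. Suppose that every other user has more than $d$ antennas. User $n$ can then send one full-power stream along a unit vector $\mathbf v_n$ with $\mathbf Z^H\mathbf W_{0,n}\mathbf v_n=0$. This vector is independent of $\mathbf W_{n,n}$.

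User $0$ now obtains $\log|\mathbf I+(g_0/d)\mathbf Z^H\mathbf Z|$. The determinant $|\mathbf Z^H\mathbf Z|$ is a product of Gamma variables with shapes $R,\dots,R-d+1$. A Gamma variable of shape $\alpha>1$ has mean logarithm at least $\log(\alpha-1)$. Using $\log(1+t)\ge t-t^2/2$ for the other users, the average sum rate is at least
$$
d\log\frac{g_0(R-d)}{d}+K\Big(g_2R-\frac{g_2^2R(R+1)}2\Big). \tag{10}
$$

For a statistical policy, let $P_n=\operatorname{Tr}\mathbf S_n$ and $P=\sum_{n\ge1}P_n$. By Jensen's inequality, a user served over a link of gain $g$ satisfies
$$
\bar r_n\le T_n\log\Big(1+\frac{gP_n\,\mathbb E\operatorname{Tr}\mathbf C_n^{-1}}{T_n}\Big)\le gP_n\,\mathbb E\operatorname{Tr}\mathbf C_n^{-1}. \tag{11}
$$
We always have $\operatorname{Tr}\mathbf C_n^{-1}\le R$. An $R\times R$ complex Wishart matrix with $\nu>R$ degrees of freedom has mean inverse $\mathbf I/(\nu-R)$. Lemma 4 with $\nu=\lfloor P-1\rfloor$ therefore gives, for every user served by BS $0$,
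$$
\mathbb E\operatorname{Tr}\mathbf C_n^{-1}\le\frac{R}{g_1(P-R-2)}\qquad\text{if }P>R+2. \tag{12}
$$

*Proof of Theorem 2.* Write $\kappa=T\log M/R$. The function $\Gamma$ is nondecreasing in $T$ and $M$. If $\kappa>1$, lower $M$ toward $R^3$ and then lower $T$, in unit steps, until $\kappa\in[1/2,1]$. It therefore suffices to prove $\Gamma\ge1+\kappa/120$ when $\kappa\le1$.

If $T=1$, take one user and $M$ BSs with a common gain tending to zero. Select the BS whose first antenna has the largest channel magnitude. The maximum of $M$ unit exponentials has mean at least $\log M$, so
$$
\Gamma\ge\frac{R-1+\log M}{R}\ge1+\kappa/2 .
$$

If $T\ge2$, use the network above with $T_n=T$, $d=T-1$ and
$$
g_0=TK/R^2,\qquad g_1=1/R,\qquad g_2=14/K .
$$
Since $T\le R/2$ and $M\ge R^3$, (10) gives
$$
U_{\rm csi}\ge(T-1)\log\frac K{2R}+14R-1\ge14R-1+\frac{T\log M}4 .
$$

Consider a statistical policy. By (11), a user $n\ge1$ earns at most $14RP_n/K$ at BS $n$. At BS $0$ it earns at most $6RP_n/P$. The latter bound follows from (12) if $P\ge2R+4$, and from $\operatorname{Tr}\mathbf C_n^{-1}\le R$ otherwise. There are two cases.

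- If $P<K/2$, the users $n\ge1$ earn at most $13R$ in total. User $0$ earns at most $T\log(1+K/R)\le R$.
- If $P\ge K/2$, the users $n\ge1$ earn at most $14R$ in total. By (11) and (12), user $0$ earns at most $T\log4$.

Thus $U_{\rm stat}\le14R+2T\le15R$, and $U_{\rm csi}-U_{\rm stat}\ge T\log M/8$ for large $R$. This proves the lower bound. The last assertion of the theorem follows from it and Theorem 1. ∎

*Proof of Theorem 3.* Take $M=R^3$ and prescribe $a_n=n$. Give user $0$ one antenna and every other user two, and put
$$
g_0=g_1=(e^R-1)/R,\qquad g_2=1/K .
$$
By (10) with $d=1$, the sum rate with CSI is at least $2R-2$.

Under a statistical policy, the users $n\ge1$ earn at most $PR/K$ in total. User $0$ always earns at most $R$. By (11) and (12), it earns at most $\log2$ when $P\ge2R+2$. For large $R$, the sum rate is at most $R+1$ in either case. ∎

In this last network, each interferer could obtain a rate close to $R$ from BS $0$. The prescribed association forbids this, which is why the conclusion of Theorem 1 fails.

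## VI. Conclusion

We have studied joint precoding and BS selection in an uplink with independent Rayleigh fading, where interference is treated as noise. Once the BS arrays are large compared with $T\log M$, the path gains alone give almost the full optimal sum rate, whatever their values and whatever the power budgets. Diagonal precoders and one bias per BS are then enough. For $M\ge R^3$ this array size is also necessary in the worst case, and the conclusion fails under a prescribed association.

Several questions remain. We do not know the correct power of $\kappa$ in Theorem 1, and we give no efficient algorithm for (SCL). The guarantee for other utilities is additive and does not cover proportional fairness. Spatially correlated fading would need a new argument, since our proof uses unitary invariance.

## Appendix A: Proof of Lemma 1

Let $\mathbf B_i=\mathbf B-x_i\mathbf z_i\mathbf z_i^H$ and $\zeta_i=\mathbf z_i^H\mathbf B_i^{-1}\mathbf z_i$. The matrix inversion lemma gives
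$$
D=b\operatorname{Tr}\mathbf B^{-1}+\sum_i\phi(x_i\zeta_i),\qquad 
0\le\operatorname{Tr}\mathbf B_i^{-1}-\operatorname{Tr}\mathbf B^{-1}\le\frac{\phi(x_i\zeta_i)}b\le\frac1b . \tag{13}
$$
By the Efron–Stein inequality [16],
$$
\operatorname{Var}(\operatorname{Tr}\mathbf B^{-1})\le\sum_i\mathbb E\big(\operatorname{Tr}\mathbf B_i^{-1}-\operatorname{Tr}\mathbf B^{-1}\big)^2\le D/b^2 .
$$
Given $\mathbf B$, the variable $\zeta$ has mean $\operatorname{Tr}\mathbf B^{-1}$ and variance $\operatorname{Tr}\mathbf B^{-2}\le D/b^2$. This proves the variance bound.

Now take expectations in the identity in (13). Since $\mathbb E\zeta_i\le\bar\zeta+1/b$, Jensen's inequality gives $D\le F(\bar\zeta+1/b)$. Since $\mathbf B_i^{-1}\succeq\mathbf B^{-1}$, each $\zeta_i$ stochastically dominates $\zeta$. By Chebyshev's inequality, $\zeta_i\ge\bar\zeta-u$ with probability at least $1-2D/(b^2u^2)$. This gives the remaining inequality. ∎

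## Appendix B: Proof of Lemma 2

**Step 1)** We first prove a finite-precision version of the dimension count for interference alignment [11], [12].

A *receive direction* $e$ is a unit vector $\mathbf u_e$ at a BS $q(e)$. Write $R_e=R_{q(e)}$ and $\xi=M^{-L}$. Call a pair $(e,i)$ *aligned* if $|\mathbf u_e^H\mathbf z_{q(e),i}|\le\xi$.

We claim that, outside an event of probability $M^{-15}$, (3) implies
$$
\#\{\text{aligned pairs in }E\times I\}\le(1+\epsilon)P,\qquad P=\sum_{e\in E}R_e+T|I|. \tag{14}
$$
Here $E$ is any set of receive directions that are orthonormal within each BS. The set $I$ is any set of streams whose directions are orthonormal within each user.

Fix the number of directions at each BS and at each user. Approximate each orthonormal frame within Frobenius distance $\xi$ by a member of a maximal $\xi$-separated set of orthonormal frames. The volume bound gives at most $(M/\xi)^{2P}=M^{2(L+1)P}$ joint choices.

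By (3), an aligned pair has $|\hat{\mathbf u}_e^H\mathbf W_{q,n}\hat{\mathbf v}_i|\le M\xi$ after this approximation. For fixed frames, these coefficients are independent $\mathcal{CN}(0,1)$ variables. Each is that small with probability at most $M^{2-2L}$.

Let $w=\lceil(1+\epsilon)P\rceil$. There are at most $M^{4w}$ sets of $w$ pairs. The failure probability is therefore at most
$$
M^{2(L+1)P-(2L-6)w}\le M^{-15P}\le M^{-15(|E|+|I|)},
$$
where we used $\epsilon L=12$. There are at most $M^{|E|+|I|}$ ways to distribute the directions among the BSs and users. Summing over $|E|,|I|\ge1$ proves (14).

**Step 2)** Fix a configuration as in the lemma. From now on, the receive directions are orthonormal eigenvectors of the matrices $\mathbf B_q$ with eigenvalues $\lambda_e<M^{-5L}$. Put $\Delta_e=\log(1/\lambda_e)$. For $q=q(e)$, note that $m_q\le\lambda_e$, and define
$$
\mathcal G_q=\{i\in\mathcal I:x_{q,i}\ge M^{-2}\},\qquad 
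\mathcal L_e=\{i\in\mathcal I:x_{q,i}\ge\lambda_e/\xi^2\}.
$$
Then $\mathcal G_q\subseteq\mathcal L_e$. Every $i\in\mathcal L_e$ is aligned with $e$, because $x_{q,i}|\mathbf u_e^H\mathbf z_{q,i}|^2\le\lambda_e$.

The streams outside $\mathcal G_q$, together with $m_q$, contribute at most $2$ to $\ell_q(\mathcal I)$. Hence $|\mathcal G_q|\ge(1+4\epsilon)R_q$. For any set $E$ of these directions, apply (14) with $I=\bigcup_{e\in E}\mathcal G_{q(e)}$. This yields
$$
\Big|\bigcup_{e\in E}\mathcal G_{q(e)}\Big|\ge\frac{2\epsilon}T\sum_{e\in E}R_e\ge\sum_{e\in E}\lceil\epsilon R_e/T\rceil .
$$
By Hall's marriage theorem, there are pairwise disjoint sets $\mathcal P_e\subseteq\mathcal G_{q(e)}$ with $|\mathcal P_e|=\lceil\epsilon R_e/T\rceil$.

**Step 3)** We now turn these interferers into served streams. Fix $\Delta>0$, and let
$$
E=\{e:\Delta_e\ge\Delta\},\qquad I=\bigcup_{e\in E}\mathcal P_e .
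$$
By (14), $\sum_{e\in E}|\mathcal L_e\cap I|\le2\sum_{e\in E}R_e$. Call $e\in E$ *light* if $|\mathcal L_e\cap I|\le4R_e$. The light directions carry at least half of $\sum_{e\in E}R_e$.

Activate each stream of $I$ independently with probability $1/16$. Call a light direction *successful* if $\mathcal L_e$ contains at most $R_e/2$ active streams. If $e$ is light and a given $i\in\mathcal P_e$ is active, Markov's inequality shows that $e$ is successful with probability at least $1/3$. Hence some outcome has at least $\epsilon R|E|/(96T)$ active streams in the sets $\mathcal P_e$ of successful directions.

In this outcome, give the active streams their original powers and switch off all others. At each BS $q$ with a successful direction, choose one such direction $e$ and put
$$
m_q'=\frac{m_q\,\xi^2}{M^2\lambda_e}\le1 .
$$
At the other BSs, put $m'_q=0$. A stream outside $\mathcal L_e$ has $x'_{q,i}\le M^{-2}$, so the new load is at most $R_q/2+2\le R_q$. We have thus constructed a feasible point of (SCL).

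At a BS with a successful direction, every active stream of $\mathcal G_q$ has
$$
x'_{q,i}\ge e^{\Delta_e}M^{-2L-4}\ge e^{\Delta_e/2}\ge e^{\Delta/2},
$$
because $\Delta_e>5L\log M$. Consequently $V\ge\epsilon R\Delta|E|/(192T)$.

It follows that the $j$-th largest $\Delta_e$ is at most $192TV/(\epsilon Rj)$. There are at most $M^2$ directions, so
$$
\sum_e\Delta_e\le\frac{192\,TV(1+2\log M)}{\epsilon R}\le\frac{576\,\kappa V}{\epsilon}\le\epsilon^2V .
$$
This proves the lemma. ∎

## Appendix C: Proof of Lemma 3

The proof is a union bound based on the following estimate, which is proved in Appendix D.

**Lemma 5.** *Let $\mathbf B$ be as in Lemma 1, with $D\ge\epsilon^{-12}$, $x_i\le1/\epsilon$ and $b+\sum_i\phi(x_i)\ge(1+10\epsilon)D$. Let $\mathbf U$ be a fixed matrix with $d\le\epsilon^6D$ orthonormal columns, and put*
$$
\Psi=\operatorname{Tr}\log^+\big(D\,\mathbf U^H\mathbf B^{-1}\mathbf U\big).
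$$
*Then $\mathbb Ee^{\theta\Psi}\le e^{72\epsilon^4\theta d}$ for $0<\theta\le\epsilon^2D/24$.*

**Step 1)** We assign to each configuration a *record* from a finite family that does not depend on the fading. Discard the streams of zero power and the BSs with $\mathcal J_q=\emptyset$. At most $k$ BSs remain. The record contains:

- the user of each stream, and the set $\mathcal I$ or $\mathcal J_q$ to which the stream belongs;
- for each user, an orthonormal frame $(\hat{\mathbf v}_i)$ within Frobenius distance $\tau$ of $(\mathbf v_i)$, taken from a fixed maximal $\tau$-separated set;
- for $j\in\mathcal J_q$, the number $\min\{x_{q,j},M\}$ rounded up to a multiple $\hat x_{q,j}$ of $1/M$;
- for $i\in\mathcal I$ and each remaining $q$, the number $\min\{x_{q,i},1/\epsilon\}$ rounded down to a multiple $\hat x_{q,i}$ of $M^{-2}$;
- the numbers $b_q=\lfloor\min\{m_q,2R_q\}\rfloor+\tau/2$.

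The frames have at most $(M/\tau)^{2Tk}$ possible values. The first, third and fifth items have at most $M^{Ck}$.

The fourth item is determined by the signs of at most $M^6$ functions of the form
$$
\log g_{q,n}+\log p_i+\log m_q-\log(t/M^2),\qquad g_{q,n}>0,\quad 1\le t\le M^2/\epsilon .
$$
These functions are affine in the at most $2k$ variables $\log p_i$ and $\log m_q$. Any $w$ affine functions of $v$ variables have at most $(2w+1)^v$ sign patterns [17]. Hence the fourth item also has at most $M^{Ck}$ values.

Altogether, there are at most $\exp(CkT\log M/\epsilon)$ records with $k$ streams.

**Step 2)** We compare a configuration with its record. Put $\hat{\mathbf z}_{q,i}=\mathbf W_{q,n}\hat{\mathbf v}_i$ and
$$
\hat{\mathbf A}_q=\sum_{j\in\mathcal J_q}\hat x_{q,j}\hat{\mathbf z}_{q,j}\hat{\mathbf z}_{q,j}^H,\qquad 
\hat{\mathbf B}_q=b_q\mathbf I+\sum_{i\in\mathcal I}\hat x_{q,i}\hat{\mathbf z}_{q,i}\hat{\mathbf z}_{q,i}^H .
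$$
The cap $1/\epsilon$ divides each term of the load by at most $1+\epsilon$, and the roundings cost at most $2$ in total. If $m_q\ge2R_q$, then $b_q\ge2R_q$. In all cases,
$$
b_q+\sum_{i\in\mathcal I}\phi(\hat x_{q,i})\ge(1+10\epsilon)R_q . \tag{15}
$$

By (3), $\|\mathbf z-\hat{\mathbf z}\|^2\le2M\tau^2$ for each stream at each BS. We also have the elementary inequalities
$$
(1-\epsilon)\hat{\mathbf z}\hat{\mathbf z}^H-\frac{\|\mathbf z-\hat{\mathbf z}\|^2}{\epsilon}\mathbf I\ \preceq\ \mathbf z\mathbf z^H\ \preceq\ (1+\epsilon)\hat{\mathbf z}\hat{\mathbf z}^H+\frac{2\|\mathbf z-\hat{\mathbf z}\|^2}{\epsilon}\mathbf I .
$$
The left one gives $\mathbf B_q+\tau\mathbf I\succeq(1-\epsilon)\hat{\mathbf B}_q$.

Capping $x_{q,j}$ at $M$ lowers $f$ by at most $\log^+(x_{q,j}/M)$. By the right inequality, the capped signal matrix is at most $(1+\epsilon)\hat{\mathbf A}_q+4M^5\tau^2\mathbf I$. Since $\mathbf B_q+\tau\mathbf I\succeq\tau\mathbf I$, the last term adds at most $4M^6\tau\le1/M$ to $f$. By (2),
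$$
f(\mathbf A_q,\mathbf B_q+\tau\mathbf I)\le\sum_{j\in\mathcal J_q}\log^+\frac{x_{q,j}}M+\frac1M+\frac{1+\epsilon}{1-\epsilon}f(\hat{\mathbf A}_q,\hat{\mathbf B}_q). \tag{16}
$$

**Step 3)** Split the eigenvectors of $\hat{\mathbf A}_q$ with nonzero eigenvalues into at most $2\epsilon^{-6}$ blocks $\mathbf U_{q,l}$, of sizes $d_{q,l}\le\epsilon^6R_q$. Then $\sum_{q,l}d_{q,l}\le k$. Put
$$
\Psi_{q,l}=\operatorname{Tr}\log^+\big(R_q\mathbf U_{q,l}^H\hat{\mathbf B}_q^{-1}\mathbf U_{q,l}\big).
$$
For $\boldsymbol\Lambda,\mathbf Y\succeq0$, let $\mathbf Y_+$ be obtained by raising to one the eigenvalues of $\mathbf Y$ that are below one. Then
$$
|\mathbf I+\boldsymbol\Lambda\mathbf Y|\le|\mathbf Y_+|\,|\mathbf Y_+^{-1}+\boldsymbol\Lambda|\le|\mathbf Y_+|\,|\mathbf I+\boldsymbol\Lambda| .
$$
Use the subadditivity in (2), and apply this inequality to each block. Together with (3), this gives
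$$
\begin{aligned}
f(\hat{\mathbf A}_q,\hat{\mathbf B}_q)&\le\log|\mathbf I+\hat{\mathbf A}_q/R_q|+\sum_l\Psi_{q,l}\\
&\le(1+\epsilon)\sum_{j\in\mathcal J_q}\log(1+\hat x_{q,j})+\sum_l\Psi_{q,l}.
\end{aligned}\tag{17}
$$

**Step 4)** Fix a record and an index $l$. Condition on the channels of the users that own the served streams. The blocks $\mathbf U_{q,l}$ are then fixed. The matrices $\hat{\mathbf B}_q$ are independent across $q$, and by (15) they satisfy the hypotheses of Lemma 5. With $\theta=\epsilon^2R/24$, Markov's inequality gives
$$
\Pr\Big(\sum_q\Psi_{q,l}>72\epsilon^4\sum_qd_{q,l}+\frac t\theta\Big)\le e^{-t}.
$$
Take $t=C_1kT\log M/\epsilon$ with a sufficiently large absolute constant $C_1$. A union bound over $k$, the records and $l$ shows that, outside an event of probability $M^{-15}$, every record satisfies
$$
\sum_{q,l}\Psi_{q,l}\le72\epsilon^4k+C\epsilon^{-9}\kappa k\le C\epsilon^3k .
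$$
Finally, $\log^+(x_{q,j}/M)+\log(1+\hat x_{q,j})\le\log(1+x_{q,j})+1/M$, and $1/M\le\epsilon^3$. Substituting (17) into (16) and summing over $q$ proves the lemma. ∎

## Appendix D: Proof of Lemma 5

We may assume that $d\ge1$ and that all $x_i>0$. By Jensen's inequality, it suffices to prove $\mathbb Ee^{\theta\Psi}\le e^{3d^2}$ for $\theta=\epsilon^2D/24$, since then $3d^2\le72\epsilon^4\theta d$.

**Step 1)** By unitary invariance, let $\mathbf U$ select the first $d$ coordinates. Let $\mathbf Y$ and $\mathbf Z$ be the first $d$ and the last $D-d$ rows of $[\mathbf z_1,\dots,\mathbf z_k]$, and let $\mathbf X=\operatorname{diag}(x_i)$. The Schur complement formula gives
$$
(\mathbf U^H\mathbf B^{-1}\mathbf U)^{-1}=b\mathbf I+\mathbf Y\mathbf K\mathbf Y^H,\qquad 
\mathbf K=(\mathbf X^{-1}+\mathbf Z^H\mathbf Z/b)^{-1}.
$$
Given $\mathbf Z$, this matrix has the law of $b\mathbf I+\sum_t\mu_t\mathbf y_t\mathbf y_t^H$, where $\mu_t\le1/\epsilon$ are the eigenvalues of $\mathbf K$.

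Put $w=b+\operatorname{Tr}\mathbf K$. The matrix $\mathbf X-\mathbf K$ has rank at most $D$. By eigenvalue interlacing, we always have
$$
w\ge b+\sum_t\phi(\mu_t)\ge b+\sum_i\phi(x_i)-D\ge10\epsilon D. \tag{18}
$$

**Step 2)** We show that
$$
\Pr\big(w<(1+8\epsilon)D\big)\le e^{-\epsilon^7D^2}. \tag{19}
$$
The argument uses concentration of a spectral statistic, as in [18]. Let $b'=b+\epsilon^2D$, let $\mathbf K'$ be defined with $b'$ in place of $b$, and let $\mathbf B'=b'\mathbf I+\mathbf Z\mathbf X\mathbf Z^H$.

The nonzero eigenvalues of $\mathbf X^{-1/2}(\mathbf K'-\mathbf K)\mathbf X^{-1/2}$ are
$$
\frac{b'}{b'+\lambda}-\frac b{b+\lambda}\le\frac{\epsilon^2D}{b'+\lambda},
$$
where $\lambda$ runs over the nonzero eigenvalues of $\mathbf Z\mathbf X\mathbf Z^H$. Since $\|\mathbf X\|\le1/\epsilon$,
$$
w\ge w':=b+\operatorname{Tr}\mathbf K'-\epsilon D\operatorname{Tr}(\mathbf B')^{-1}.
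$$

Apply Lemma 1 to $\mathbf B'$ with $u=\epsilon$. If $\bar\zeta=\mathbb E\operatorname{Tr}(\mathbf B')^{-1}$ exceeded $1-\epsilon$, we would obtain
$$
D\ge(1-\epsilon)(1-2\epsilon)(1+10\epsilon)D,
$$
which is false. Hence $\bar\zeta\le1-\epsilon$ and $\bar\zeta+1/b'\le1$.

The $i$-th diagonal entry of $\mathbf K'$ is $x_i/(1+x_i\zeta_i)$, where $\zeta_i$ is defined from $\mathbf B'$ as in Appendix A. Since $\mathbb E\zeta_i\le1$, Jensen's inequality shows that this entry has mean at least $\phi(x_i)$. It follows that $\mathbb Ew'\ge(1+9\epsilon)D$.

Put $\boldsymbol\Xi=\mathbf Z\mathbf X^{1/2}/\sqrt{b'}$. Up to an additive constant,
$$
w'=\operatorname{Tr}\Big[\Big(\mathbf X-\frac{\epsilon D}{b'}\mathbf I\Big)(\mathbf I+\boldsymbol\Xi^H\boldsymbol\Xi)^{-1}\Big].
$$
The first factor has norm at most $1/\epsilon$, and $\|\boldsymbol\Xi(\mathbf I+\boldsymbol\Xi^H\boldsymbol\Xi)^{-1}\|_F\le\sqrt D/2$. Differentiating gives
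$$
|dw'|\le\frac{\sqrt D}{\epsilon}\|d\boldsymbol\Xi\|_F\le\epsilon^{-5/2}\|d\mathbf Z\|_F .
$$
A $\Lambda$-Lipschitz function of independent $\mathcal{CN}(0,1)$ variables falls $t$ below its mean with probability at most $e^{-t^2/\Lambda^2}$ [16]. Taking $t=\epsilon D$ proves (19).

**Step 3)** Let $\nu\ge2d$ be an integer, and put
$$
\boldsymbol\Sigma=\frac1\nu\sum_{t\le\nu}\mathbf y_t\mathbf y_t^H,\qquad h(\lambda)=\lambda-1-\log\lambda .
$$
We claim that
$$
\mathbb E\exp\Big(\frac\nu4\operatorname{Tr}h(\boldsymbol\Sigma)\Big)\le e^{2d^2}. \tag{20}
$$
In the Cholesky factor of $\nu\boldsymbol\Sigma$, the squared diagonal entries $\gamma_j$ are Gamma variables of shapes $\alpha_j=\nu-j+1$. The entries $\eta_{jl}$ below the diagonal are $\mathcal{CN}(0,1)$, and all these variables are independent [19]. Therefore
$$
\operatorname{Tr}h(\boldsymbol\Sigma)=\sum_jh(\gamma_j/\nu)+\frac1\nu\sum_{j>l}|\eta_{jl}|^2,\qquad 
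h(\gamma_j/\nu)\le h(\gamma_j/\alpha_j)+\frac{2d}\nu .
$$
Chernoff's bound gives $\Pr(\alpha_jh(\gamma_j/\alpha_j)>t)\le2e^{-t}$, and hence $\mathbb Ee^{\alpha_jh(\gamma_j/\alpha_j)/2}\le3$. Since $\nu/4\le\alpha_j/2$, the left side of (20) is at most
$$
(3e^{d/2})^d\,(4/3)^{d(d-1)/2}\le e^{2d^2}.
$$

We also need the bound
$$
\log^+\frac1{(1+a)\lambda}\le\frac6a\,h(\lambda)\qquad(0<a\le1). \tag{21}
$$
Indeed, the left side vanishes unless $t=-\log\lambda\ge a/2$, and it is then at most $t$. The ratio $(e^{-t}-1+t)/t$ is increasing and is at least $a/6$ at $t=a/2$.

**Step 4)** Condition on $\mathbf Z$. Apply Lemma 4, with $\mu=1/\epsilon$, to the convex nonincreasing function
$$
G(\mathbf C)=\exp\big(\theta\operatorname{Tr}\log^+(D\mathbf C^{-1})\big).
$$

If $w\ge(1+8\epsilon)D$, we may take $\nu=\lceil\epsilon(1+\epsilon)D\rceil$. Then $6\theta/\epsilon\le\nu/4$. By (20), and (21) with $a=\epsilon$, the conditional mean of $e^{\theta\Psi}$ is at most $e^{2d^2}$.

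In every case, (18) allows $\nu=\lceil2\epsilon^2D\rceil$. Then $6\theta\le\nu/4$. By (20), and (21) with $a=1$, the conditional mean is at most $\epsilon^{-\theta d}e^{2d^2}$.

Since $\theta d\log(1/\epsilon)\le\epsilon^7D^2$, (19) now gives
$$
\mathbb Ee^{\theta\Psi}\le e^{2d^2}\big(1+e^{-\epsilon^7D^2}\epsilon^{-\theta d}\big)\le2e^{2d^2}\le e^{3d^2}.
$$
This proves the lemma. ∎
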